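# On the number of filter criteria needed to avoid the Maratos effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich showed that a filter-SQP method accepts full steps near a regular solution if the filter stores the Lagrangian, evaluated with convergent multiplier estimates. We ask how much a filter must store without such estimates. Our filter entries consist of the constraint violation and $p$ criteria, which are arbitrary continuous functions of the objective and constraint values. For problems with $m$ equality constraints and any number of variables, $p=m+1$ criteria are necessary and sufficient for the full SQP step to improve some component of the entry near every regular solution. If the multiplier lies in a known ellipsoid with semi-axes $\alpha_i$, and the curvature of the constraints relative to the reduced Hessian is less than $K$, the exact number is $1+\#\{i:2K\alpha_i>1\}$. We also give a trust-region filter-SQP method with $m+1$ explicit criteria. Under the usual boundedness assumptions it has the global convergence property of the method of Fletcher, Leyffer, and Toint. If its iterates converge to a regular solution, with uniformly positive definite reduced Hessian approximations and the Boggs–Tolle–Wang condition, they converge q-superlinearly.

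**Key words.** nonlinear programming, filter, SQP, Maratos effect, superlinear convergence, Borsuk–Ulam theorem

## 1. Introduction

This paper studies which filter entries are compatible with full SQP steps. We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x_{\mathcal I}\ge 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\geq 1$, are twice continuously differentiable and $\mathcal I\subset\{1,\dots,n\}$. General inequalities are brought into this form by slack variables. We write $\ell(x,y)=f(x)+y^Tc(x)$ for the Lagrangian, $\|\cdot\|$ for the Euclidean norm, and $\theta(x)=\|c(x)\|^2$ for the constraint violation.

The filter of Fletcher and Leyffer [5] compares points by constraint violation and objective value. Fletcher, Leyffer, and Toint [6] proved global convergence of a trust-region SQP method based on it. A full SQP step can increase both quantities arbitrarily close to a solution, so this filter is subject to the Maratos effect [13]; see [7], and [12] for funnel methods. Wächter and Biegler [18] obtain fast local convergence by second order corrections. Shen, Leyffer, and Fletcher [16] and Gould, Loh, and Robinson [10] use nonmonotone filters, and Berahas, Bollapragada, and Shi [1] relax a line search by second derivative terms. Ulbrich [17] keeps the steps and changes the entries to $(\theta(x),\ell(x,Y(x)))$, where $Y(x)$ converges to the Lagrange multiplier. Earlier, Bonnans [3] had shown that a nonsmooth augmented Lagrangian admits unit steps if its multiplier is sufficiently accurate.

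The result of [17] raises the question whether the multiplier estimate is needed, or whether suitable functions of the values $f(x)$ and $c(x)$ would serve as well. We show that *knowledge of the multiplier can be exchanged for filter dimension, at the rate of one criterion for each unknown component*. Theorem 1 makes this precise for equality constrained problems and continuous criteria. It also gives the exact number of criteria when the multiplier lies in a known ellipsoid and a curvature bound is available. In that case Lagrangians with fixed multipliers are optimal criteria. For multipliers in an $\ell_1$-ball they can be far from optimal.

We are not aware of an earlier lower bound of this kind. Multidimensional filters were introduced by Gould, Leyffer, and Toint [9] and applied to SQP by Xue and Liu [19]. Their additional components measure the violation of groups of constraints, and for equality constraints such components do not help against the examples below (Remark 1). Our use of the Borsuk–Ulam theorem follows the lower bounds for $n$-widths in approximation theory [4, 15]. For the $\ell_1$-ball we borrow a shrinkage map from the study of Urysohn widths (see Gournay [11]), Vandermonde matrices from compressed sensing [8], and the trace argument for the widths of the octahedron [15].

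Section 2 states a filter-SQP algorithm with general entries. Section 3 determines the number of criteria. Sections 4 and 5 prove fast local convergence and global convergence for an explicit choice of $m+1$ criteria.

## 2. A trust-region filter-SQP algorithm with general entries

Let $g=\nabla f$ and $A=\nabla c^T$. A subscript $k$ on a function denotes its value at the iterate $x_k$. Given a symmetric matrix $B_k$ and a radius $\Delta$, the trial step is a global solution of

$$\min\ q_k(s)=f_k+g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad c_k+A_ks=0,\quad (x_k+s)_{\mathcal I}\ge0,\quad\|s\|_\infty\le\Delta .$$

We call this problem $\mathrm{QP}(x_k,\Delta)$. The predicted reduction $\Delta q_k(s)=q_k(0)-q_k(s)$ at its solution is nondecreasing in $\Delta$.

**Definition 1.** A *system of $p$ criteria* is a continuous map $\Phi:\mathbb R\times\mathbb R^m\to\mathbb R^p$, $p\ge1$. The *entry* of a point $x$ is $(\theta(x),\varphi_1(x),\dots,\varphi_p(x))$, where $\varphi_i(x)=\Phi_i(f(x),c(x))$.

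We measure the progress from $x'$ to $x$ by

$$\operatorname{red}(x',x)=\max_{1\le i\le p}\big(\varphi_i(x')-\varphi_i(x)\big).$$

The filter $\mathcal F_k$ is a set of indices of earlier iterates. A point $x$ is *acceptable* to an index set if each $j$ in the set satisfies

$$\theta(x)\le\beta\theta_j\qquad\text{or}\qquad\operatorname{red}(x_j,x)\ge\gamma\theta(x).$$

**Algorithm 1.** Let $0<\gamma<\beta<1$, $\sigma\in(0,1)$, $\psi\in(1/2,1)$, and $\kappa_\theta,\Delta_{\min}>0$. Start with $k=1$ and an empty filter.

1. (Restoration.) Find $x_k$ with $(x_k)_{\mathcal I}\ge0$ that is acceptable to $\mathcal F_k$, and $\Delta\ge\Delta_{\min}$ such that $\mathrm{QP}(x_k,\Delta)$ is feasible.
2. If $x_k$ is a Kuhn–Tucker (KT) point, stop. If $\mathrm{QP}(x_k,\Delta)$ is infeasible, add $k$ to the filter, increase $k$ by one, and go to 1. Otherwise compute a solution $s$.
3. If $x_k+s$ is not acceptable to $\mathcal F_k\cup\{k\}$, halve $\Delta$ and go to 2.
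4. If $\Delta q_k(s)>\kappa_\theta\theta_k^{\psi/2}$ and $\operatorname{red}(x_k,x_k+s)<\sigma\Delta q_k(s)$, halve $\Delta$ and go to 2.
5. If $\Delta q_k(s)\le\kappa_\theta\theta_k^{\psi/2}$, add $k$ to the filter.
6. Set $s_k=s$ and $x_{k+1}=x_k+s$, choose $\Delta\ge\Delta_{\min}$, increase $k$ by one, and go to 2.

For $p=1$ and $\varphi_1=f$ this is the method of [6], with the infeasibility measure and switching condition used in [17]. Iteration $k$ is *h-type* if $k$ is added to the filter, and *f-type* otherwise.

If $\theta_k=0$ and $x_k$ is not a KT point, Farkas' lemma gives a descent direction that is feasible for the linearized constraints. Hence there is $\varepsilon_k>0$ with

$$\Delta q_k(s)\ge\varepsilon_k\Delta\quad\text{for all small }\Delta. \tag{1}$$

Then $\Delta q_k(s)>0$ for all $\Delta$, so the iteration is not h-type. It follows that

$$\tau_k:=\min\big(\{1\}\cup\{\theta_j:j\in\mathcal F_k\}\big)>0. \tag{2}$$

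The convergence results use the standard assumptions of [6].

**Assumptions (A1)–(A2).**

(A1) All iterates and trial points lie in a convex compact set.

(A2) The matrices $B_k$ are bounded.

Let $e_i$ denote the $i$-th unit vector. A feasible point $\bar x$ with active set $\mathcal A=\{i\in\mathcal I:\bar x_i=0\}$ is a *regular solution* with multiplier $\bar y$ if

- $\nabla_x\ell(\bar x,\bar y)=\sum_{i\in\mathcal A}\bar\lambda_ie_i$ with all $\bar\lambda_i>0$,
- the rows of $A(\bar x)$ and the $e_i^T$, $i\in\mathcal A$, are linearly independent, and
- $\bar H=\nabla_{xx}\ell(\bar x,\bar y)$ is positive definite on $T=\{u:A(\bar x)u=0,\ u_{\mathcal A}=0\}$.

## 3. The number of criteria

In this section $\mathcal I=\emptyset$.

### 3.1. Local requirement on the filter entries

Let $\bar x$ be a regular solution. As in [17], a *multipliers function* is a map $Y$, defined near $\bar x$ and continuous at $\bar x$, with $Y(\bar x)=\bar y$. For $x$ near $\bar x$, let $x^+$ be the result of the SQP step from $x$ with Hessian $\nabla_{xx}\ell(x,Y(x))$ and no trust region. It is well known (see [2, 17]) that

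$$x^+-\bar x=o(\|x-\bar x\|). \tag{3}$$

Here $Y$ only defines the step. It does not enter the filter.

**Definition 2.** A system $\Phi$ *avoids the Maratos effect* at $\bar x$ if, for every multipliers function and all $x\ne\bar x$ sufficiently close to $\bar x$, at least one of $\theta,\varphi_1,\dots,\varphi_p$ is strictly smaller at $x^+$ than at $x$.

This is a minimal requirement. A trial step that improves no component is rejected by Algorithm 1, in step 3 if $\theta(x^+)>0$ and at the latest in step 4 otherwise.

We define the *curvature* of the problem at $\bar x$ as

$$\max_{u\in T\setminus\{0\}}\frac{\|c''(\bar x)[u,u]\|}{u^T\bar Hu},$$

and as $0$ if $T=\{0\}$. For a nonempty set $\Lambda\subset\mathbb R^m$ and $K\in(0,\infty]$, let $\mathcal P(\Lambda,K)$ be the class of all problems with $m$ equality constraints and any number of variables, each with a designated regular solution that has $\bar y\in\Lambda$ and curvature less than $K$. Let $p(\Lambda,K)$ be the least $p$ for which a single system of $p$ criteria avoids the Maratos effect throughout $\mathcal P(\Lambda,K)$.

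**Theorem 1.**

(a) *We have $p(\mathbb R^m,K)=m+1$ for all $K\in(0,\infty]$. If the affine hull of $\Lambda$ has dimension $r$, then $p(\Lambda,\infty)=r+1$.*

(b) *If $\Lambda$ is an ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_m\ge0$ and $K<\infty$, then*

$$p(\Lambda,K)=1+\#\{i:2K\alpha_i>1\}.$$

*This number is attained by Lagrangians $\varphi_i=\ell(\cdot,y^i)$ with fixed $y^i$.*

(c) *Let $\Lambda=\{y:\|y\|_1\le M\}$ with $M>0$, let $K<\infty$, and put $N=\lceil4K^2M^2\rceil$. Then*

$$\min\{m+1,N\}\le p(\Lambda,K)\le2N-1.$$

*If all criteria are Lagrangians with fixed multipliers, at least $1+m\big(1-\frac1{4K^2M^2}\big)$ are needed.*

For a Euclidean ball of radius $\alpha$, part (b) gives a dichotomy. If $2K\alpha\le1$, the filter of [17] works with the multiplier frozen at the center. If $2K\alpha>1$, then $m+1$ criteria are needed, as if nothing were known. In part (c) with $KM=1$, seven nonlinear criteria suffice for every $m$, whereas more than $3m/4$ Lagrangians are needed.

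The proof follows four lemmas and is given in subsection 3.4.

### 3.2. Steps that leave the entry unchanged

All lower bounds come from one family of quadratic problems. For $y\in\mathbb R^m$ and $\kappa>0$, let $\mathrm P(y,\kappa)$ be the problem in the variables $x=(z,u,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ with

$$c(x)=z+\kappa tu,\qquad f(x)=\tfrac12(\|u\|^2+t^2)-y^Tc(x).$$

The origin is a regular solution with multiplier $y$. Its curvature is $\max 2\kappa|t|\|u\|/(\|u\|^2+t^2)=\kappa$. We use the exact multipliers function $Y\equiv y$. The usual update produces the same value, since the SQP subproblem without trust region has multiplier $y$ at every $x$.

**Lemma 1.** *Let $b>0$ and $v,v'\in\mathbb R^m$ with $\|v'\|\le\kappa b$. Then $\mathrm P(y,\kappa)$ has a point $x\ne0$ with $\|x\|\le\sqrt{2b}+\|v\|+\|v'\|$ and*

$$\ell(x,y)=b,\qquad c(x)=v,\qquad\ell(x^+,y)=0,\qquad c(x^+)=v'.$$

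*Proof.* We have $\ell(x,y)=\frac12(\|u\|^2+t^2)$. The linearized constraint determines $s_z$ from $(s_u,s_t)$. On its solution set the quadratic model equals $\frac12(\|u+s_u\|^2+(t+s_t)^2)$ up to a constant. Thus $s_u=-u$ and $s_t=-t$, which gives $\ell(x^+,y)=0$ and $c(x^+)=\kappa s_ts_u=\kappa tu$.

Write $v'=\|v'\|w$ with $\|w\|=1$, and choose $\vartheta$ with $\sin2\vartheta=\|v'\|/(\kappa b)$. The point given by $t=\sqrt{2b}\cos\vartheta$, $u=\sqrt{2b}\sin\vartheta\,w$, and $z=v-v'$ has the stated properties. □

**Lemma 2.** *Let $V\subset\mathbb R^m$ be a subspace of dimension $r\ge1$ such that*

$$\sup_{y,y'\in\Lambda}(y-y')^Tv>1/K\quad\text{for all }v\in V,\ \|v\|=1, \tag{4}$$

*where $1/\infty=0$. For every system of $p\le r$ criteria there are $y\in\Lambda$, $\kappa<K$, and points $x\ne0$ arbitrarily close to the solution of $\mathrm P(y,\kappa)$ such that $x$ and $x^+$ have the same entry. In particular, $p(\Lambda,K)\ge r+1$.*

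*Proof.* By compactness of the unit sphere, (4) remains true with a finite subset $\Lambda_0$ in place of $\Lambda$. Put $\omega(v)=\max_{y\in\Lambda_0}(-y^Tv)$. Again by compactness, there is $\kappa\in(0,K)$ with

$$\omega(v)+\omega(-v)\ge\|v\|/\kappa\quad\text{for all }v\in V. \tag{5}$$

For $\delta>0$ consider the continuous map

$$F(a,v)=\Phi\big(\omega(v)+\max\{a,0\},\,v\big)$$

from the $r$-dimensional sphere $\{(a,v)\in\mathbb R\times V:a^2+\|v\|^2=\delta^2\}$ to $\mathbb R^p$. Since $p\le r$, the Borsuk–Ulam theorem [14] gives two antipodal points with the same image. Let $(a,v)$ be one of them, chosen with $a\ge0$. Then

$$\Phi(\omega(v)+a,\,v)=\Phi(\omega(-v),\,-v). \tag{6}$$

Choose $y\in\Lambda_0$ with $y^Tv=\omega(-v)$, and put $b=\omega(v)+\omega(-v)+a$. By (5), $b>0$ and $\|v\|\le\kappa b$. Lemma 1 with $v'=-v$ gives a point $x\ne0$ of $\mathrm P(y,\kappa)$ with $c(x)=v$, $c(x^+)=-v$, and

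$$f(x)=b-y^Tv=\omega(v)+a,\qquad f(x^+)=y^Tv=\omega(-v).$$

By (6), the entries of $x$ and $x^+$ coincide.

As $\delta\to0$ we have $b\to0$ and hence $x\to0$. Since $\Lambda_0$ is finite, the same $y$ occurs along a sequence $\delta\to0$. □

*Remark 1.* These steps satisfy $c(x^+)=-c(x)$. The lemma therefore remains true if the entry also contains any number of even functions of $c$, such as $\|c\|_1$, the values $|c_i|$, or norms of groups of constraints.

### 3.3. A sufficient condition

**Lemma 3.** *Let $G_1,\dots,G_p:\mathbb R^m\to\mathbb R$ be continuous. Suppose that for each $y\in\Lambda$ there is $\varepsilon>0$ such that*

$$\max_i\big(G_i(v)-G_i(v')\big)\ge y^T(v-v')-\|v'\|/K\quad\text{whenever }\|v\|\le\|v'\|\le\varepsilon. \tag{7}$$

*Then the criteria $\varphi_i=f+G_i(c)$ avoid the Maratos effect throughout $\mathcal P(\Lambda,K)$.*

*Proof.* Take a problem of the class, with curvature $\kappa<K$. Let $w=x-\bar x\ne0$ be small, and suppose that $\theta(x^+)\ge\theta(x)$. The step satisfies the linearized constraints and equals $-w+o(\|w\|)$ by (3). Hence

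$$c(x^+)=\tfrac12c''(\bar x)[w,w]+o(\|w\|^2).$$

It follows that $c(x)=O(\|w\|^2)$, and so $w=u+O(\|w\|^2)$ with $u\in T$. Using (3) and $\nabla_x\ell(\bar x,\bar y)=0$, we obtain

$$\ell(x,\bar y)-\ell(x^+,\bar y)=\tfrac12u^T\bar Hu+o(\|w\|^2),\qquad\|c(x^+)\|\le\tfrac\kappa2u^T\bar Hu+o(\|w\|^2).$$

Now (7) with $y=\bar y$, $v=c(x)$, and $v'=c(x^+)$ gives

$$\operatorname{red}(x,x^+)\ge\tfrac12(1-\kappa/K)\,u^T\bar Hu-o(\|w\|^2),$$

which is positive for small $w$. □

To treat unbounded sets $\Lambda$ we use functions that are infinitely steep at the origin. For $r\ge1$ consider the unit vectors

$$a_i=e_i\quad(1\le i\le r),\qquad a_{r+1}=-(e_1+\dots+e_r)/\sqrt r$$

in $\mathbb R^r$. Every $w\ne0$ has $a_i^Tw>0$ for some $i$. Hence there is $\chi>0$ with

$$\max_ia_i^Tw\ge\chi\|w\|\quad\text{for all }w\in\mathbb R^r. \tag{8}$$

With $\psi$ from Algorithm 1, define $\Gamma_i(w)=\operatorname{sign}(a_i^Tw)\,|a_i^Tw|^\psi$.

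**Lemma 4.** *We have $|\Gamma_i(w)|\le\|w\|^\psi$. For every $\varepsilon>0$ and all $\|w\|,\|w'\|\le\varepsilon$,*

$$\max_i\big(\Gamma_i(w)-\Gamma_i(w')\big)\ge\chi\psi\,\varepsilon^{\psi-1}\|w-w'\|.$$

*Proof.* The first claim holds because $\|a_i\|=1$. For the second, use (8) to choose $i$ with $a_i^T(w-w')\ge\chi\|w-w'\|$. The function $\operatorname{sign}(t)|t|^\psi$ is continuous and has derivative at least $\psi\varepsilon^{\psi-1}$ on $[-\varepsilon,\varepsilon]\setminus\{0\}$. □

### 3.4. Proof of Theorem 1

(a) Let $y_0+V$ be the affine hull of $\Lambda$, with $\dim V=r$. If $r=0$, then $G_1(v)=y_0^Tv$ satisfies (7).

If $r\ge1$, then (4) holds with $K=\infty$, and for $\Lambda=\mathbb R^m$ it holds with every $K$. Lemma 2 gives the lower bounds. For the upper bounds, let the columns of $Z$ be an orthonormal basis of $V$, and put

$$G_i(v)=y_0^Tv+\Gamma_i(Z^Tv),\qquad i=1,\dots,r+1.$$

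For $y\in\Lambda$ we have $(y-y_0)^T(v-v')\le\|y-y_0\|\,\|Z^T(v-v')\|$. By Lemma 4, (7) holds with $K=\infty$ as soon as $\chi\psi\varepsilon^{\psi-1}\ge\|y-y_0\|$.

(b) Let $y_0$ be the center, let $r=\#\{i:2K\alpha_i>1\}$, and let $V$ be the span of the first $r$ axes. If $r\ge1$, the supremum in (4) is at least $2\alpha_r>1/K$, and Lemma 2 gives the lower bound. For $r=0$ the lower bound is trivial.

Choose $y^1,\dots,y^{r+1}\in y_0+V$ whose convex hull contains the orthogonal projection of $\Lambda$ onto $y_0+V$. The projection $\hat y$ of any $y\in\Lambda$ satisfies $\|y-\hat y\|\le1/(2K)$. Thus, for $\|v\|\le\|v'\|$,

$$\max_i\,(y^i)^T(v-v')\ge\hat y^T(v-v')\ge y^T(v-v')-\|v'\|/K.$$

This is (7) for $G_i(v)=(y^i)^Tv$.

(c) *Lower bound.* Let $r=\min\{m,N-1\}$, where we may assume $r\ge1$, and let $V=\operatorname{span}\{e_1,\dots,e_r\}$. The supremum in (4) equals $2M\|v\|_\infty\ge2M/\sqrt r$. This exceeds $1/K$ because $r<4K^2M^2$, so Lemma 2 applies.

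*Upper bound.* If $N=1$, then $2M\le1/K$ and $G_1=0$ satisfies (7). For $N\ge2$ define the continuous map $S:\mathbb R^m\to\mathbb R^m$ by

$$S(v)_j=\operatorname{sign}(v_j)\max\{|v_j|-\|v\|/\sqrt N,\,0\}.$$

Then $S(v)$ has at most $N-1$ nonzero components, and $\|v-S(v)\|_\infty\le\|v\|/\sqrt N$.

Let $W\in\mathbb R^{(2N-2)\times m}$ have entries $W_{ij}=j^{\,i-1}$. Any set of at most $2N-2$ of its columns is linearly independent. By (8) in dimension $2N-2$, there is therefore $R>0$ such that

$$\max_iR\,a_i^TWw\ge M\|w\|_\infty$$

for all $w$ with at most $2N-2$ nonzero components. Put $G_i(v)=R\,a_i^TWS(v)$ for $i=1,\dots,2N-1$. For $y\in\Lambda$, $\|v\|\le\|v'\|$, and $w=S(v)-S(v')$, we obtain

$$\max_i\big(G_i(v)-G_i(v')\big)\ge M\|w\|_\infty\ge y^Tw\ge y^T(v-v')-2M\|v'\|/\sqrt N.$$

Since $\sqrt N\ge2KM$, condition (7) holds.

*Lagrangians.* Let $\varphi_i=\ell(\cdot,y^i)$ for $i=1,\dots,p$, with $p-1<m\big(1-\frac1{4K^2M^2}\big)$. Let $Q$ be the orthogonal projector onto the orthogonal complement of the vectors $y^i-y^1$. Its trace is at least $m-p+1>m/(4K^2M^2)$. Hence some $j$ has $\|Qe_j\|^2=Q_{jj}>1/(4K^2M^2)$.

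Put $v=\pm Qe_j/\|Qe_j\|$, with the sign chosen so that $(y^1)^Tv\le0$, and let $y=M\operatorname{sign}(v_j)e_j\in\Lambda$. Since $|v_j|=\|Qe_j\|$, we have

$$b:=2(y-y^1)^Tv\ge2M|v_j|>1/K.$$

Thus $\mathrm P(y,1/b)$ belongs to $\mathcal P(\Lambda,K)$. Apply Lemma 1 to the data $(\delta b,\delta v,-\delta v)$ and let $\delta\to0$. The resulting points tend to the solution, have $\theta(x^+)=\theta(x)$, and satisfy

$$\varphi_i(x)-\varphi_i(x^+)=\delta b+2\delta(y^i-y)^Tv=0\quad\text{for all }i.$$

So these criteria do not avoid the Maratos effect. □

## 4. Transition to fast local convergence

Definition 2 ignores the margins in the acceptance tests and the older filter entries. We now show that $m+1$ criteria also suffice for the complete algorithm. Bounds $x_{\mathcal I}\ge0$ are allowed again.

**Algorithm 2.** This is Algorithm 1 with the criteria

$$\varphi_i(x)=f(x)+\rho\,\Gamma_i(c(x)),\qquad i=1,\dots,m+1,$$

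where $0<\rho\le\sigma\kappa_\theta/4$ and the $\Gamma_i$ are those of Lemma 4 with $r=m$.

An entry is computed from $f(x)$ and $c(x)$ in $O(m)$ operations, and no parameter depends on the problem functions. Lemma 4 gives, for all $x$ and $x'$,

$$0\le\operatorname{red}(x',x)-\big(f(x')-f(x)\big)\le\rho\,\theta(x')^{\psi/2}+\rho\,\theta(x)^{\psi/2}. \tag{9}$$

### 4.1. Local requirement on the step computation

**Assumptions (A3)–(A4).**

(A3) The algorithm generates an infinite sequence $x_k$ that converges to a regular solution $\bar x$.

(A4) There is $\eta>0$ with $u^TB_ku\ge\eta\|u\|^2$ for all $u\in T$ and all large $k$.

Below, $C$ denotes constants independent of $k$, and $o(\cdot)$ refers to $k\to\infty$ unless stated otherwise. Linear independence of the active constraints gives, uniformly in $w$,

$$\operatorname{dist}(w,T)\le C(\|A_kw\|+\|w_{\mathcal A}\|)+o(1)\|w\|. \tag{10}$$

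Splitting $w$ along $T$ and $T^\perp$ and using (A2) and (A4), we also get

$$w^TB_kw\ge\tfrac\eta2\|w\|^2-C\operatorname{dist}(w,T)^2. \tag{11}$$

An estimate of the same form holds for $\bar H$.

The *full step* $d_k$ is the minimizer of $q_k(s)$ subject to $c_k+A_ks=0$ and $(x_k+s)_{\mathcal A}=0$. For large $k$ the KT matrices of these problems have uniformly bounded inverses. Hence $d_k$ and its multipliers $y_k,\lambda_k$ are well defined and satisfy

$$g_k+B_kd_k+A_k^Ty_k=\sum_{i\in\mathcal A}(\lambda_k)_ie_i,\qquad\|d_k\|+\|y_k-\bar y\|+\|\lambda_k-\bar\lambda\|=O(\|x_k-\bar x\|). \tag{12}$$

In particular, there is $\zeta>0$ such that all components of $\lambda_k$ are at least $\zeta$ for large $k$. These multipliers are used only in the analysis.

**Assumption (A5).** For all large $k$, possibly after reducing $\eta>0$,

$$d_k^T\big((2-\sigma)B_k-\bar H\big)d_k\ge\eta\|d_k\|^2-C\operatorname{dist}(d_k,T)^2.$$

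*Remark 2.* As in (11), (A5) holds if $(2-\sigma)B_k-\bar H$ is uniformly positive definite on $T$. It also follows from the condition of Boggs, Tolle, and Wang [2],

$$\|\Pi(B_k-\bar H)d_k\|=o(\|d_k\|), \tag{13}$$

where $\Pi$ is the orthogonal projector onto $T$. Indeed, under (13) the left side of (A5) equals $(1-\sigma)d_k^T\bar Hd_k+o(\|d_k\|^2)+O(\|d_k\|\operatorname{dist}(d_k,T))$.

### 4.2. Proof of transition to fast local convergence

**Theorem 2.** *Under (A1)–(A5), Algorithm 2 satisfies $x_{k+1}=x_k+d_k$ for all large $k$. Under (A1)–(A4) and (13), the convergence is q-superlinear. If in addition the second derivatives of $f$ and $c$ are Lipschitz near $\bar x$ and $B_k-\bar H=O(\|x_k-\bar x\|)$, it is q-quadratic.*

We first identify the solution of the subproblem.

**Lemma 5.** *Under (A2)–(A4) there is $\bar\Delta\in(0,\Delta_{\min}]$ such that $d_k$ is the unique solution of $\mathrm{QP}(x_k,\bar\Delta)$ for all large $k$.*

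*Proof.* For any fixed $\bar\Delta>0$, the step $d_k$ is feasible for large $k$ by (12). Let $s$ be another feasible point and put $w=s-d_k$. Then $A_kw=0$, $w_{\mathcal A}\ge0$, and $\|w\|_\infty\le2\bar\Delta$. By (10)–(12),

$$q_k(s)-q_k(d_k)=\lambda_k^Tw_{\mathcal A}+\tfrac12w^TB_kw\ge\zeta\|w_{\mathcal A}\|-C\|w_{\mathcal A}\|^2+\tfrac\eta8\|w\|^2,$$

with $C$ independent of $\bar\Delta$. The right side is positive if $\bar\Delta$ is small. □

As in [17], acceptance by the filter will be deduced from the decrease of a penalty function that the algorithm never evaluates. We use the nonsmooth augmented Lagrangian of [3],

$$L(x)=\ell(x,\bar y)+\varepsilon\|c(x)\|.$$

**Lemma 6.** *Under (A2)–(A5) there are $\varepsilon,\eta_1>0$ and a neighborhood $U$ of $\bar x$ with the following properties.*

(i) *$L(x)>L(\bar x)$ for all $x\in U\setminus\{\bar x\}$ with $x_{\mathcal I}\ge0$.*

(ii) *$\operatorname{red}(x',x)\ge L(x')-L(x)$ for all $x,x'\in U$.*

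(iii) *For large $k$, $L(x_k)-L(x_k+d_k)\ge\eta_1\|d_k\|^2$. If moreover $\Delta q_k(d_k)>\kappa_\theta\theta_k^{\psi/2}$, then $L(x_k)-L(x_k+d_k)\ge\sigma\Delta q_k(d_k)$.*

*Proof.* We have $\|c(x_k+d_k)\|\le C\|d_k\|^2$, so we can fix $\varepsilon>0$ with

$$\varepsilon\|c(x_k+d_k)\|\le\tfrac\eta4\|d_k\|^2\quad\text{for all large }k. \tag{14}$$

(i) Let $w=x-\bar x$, so that $w_{\mathcal A}\ge0$. As $w\to0$,

$$L(x)-L(\bar x)=\bar\lambda^Tw_{\mathcal A}+\varepsilon\|c(x)\|+\tfrac12w^T\bar Hw+o(\|w\|^2),$$

and $\operatorname{dist}(w,T)\le C(\|c(x)\|+\|w_{\mathcal A}\|+\|w\|^2)$. The analogue of (11) for $\bar H$ now gives the claim.

(ii) By Lemma 4, if $U$ is small enough, then

$$\operatorname{red}(x',x)\ge f(x')-f(x)+(\|\bar y\|+\varepsilon)\|c(x')-c(x)\|\ge L(x')-L(x).$$

(iii) Put

$$\nu_k=\lambda_k^T(x_k)_{\mathcal A},\qquad\mu_k=\|d_k\|^2+\nu_k+\|c_k\|,\qquad Q_k=\tfrac12d_k^TB_kd_k+\nu_k.$$

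Since $\nu_k\ge\zeta\|(d_k)_{\mathcal A}\|$ and $A_kd_k=-c_k$, estimate (10) gives $\operatorname{dist}(d_k,T)^2=o(\mu_k)$. By (11), $Q_k\ge-o(\mu_k)$.

Multiplying the equation in (12) by $d_k$ yields $g_k^Td_k=-d_k^TB_kd_k+y_k^Tc_k-\nu_k$. Therefore

$$\Delta q_k(d_k)=Q_k-y_k^Tc_k, \tag{15}$$

and Taylor's theorem gives

$$\begin{aligned}\ell(x_k,\bar y)-\ell(x_k+d_k,\bar y)&=d_k^T\big(B_k-\tfrac12\bar H\big)d_k+\nu_k+(\bar y-y_k)^Tc_k+o(\|d_k\|^2)\\&=\sigma Q_k+\tfrac12d_k^T\big((2-\sigma)B_k-\bar H\big)d_k+(1-\sigma)\nu_k+o(\mu_k).\end{aligned}$$

Let $\eta_1=\frac13\min\{\eta/4,\,1-\sigma,\,\varepsilon\}$. With (A5) and (14) we obtain, for large $k$,

$$L(x_k)-L(x_k+d_k)\ge\sigma Q_k+2\eta_1\mu_k. \tag{16}$$

Since $Q_k\ge-o(\mu_k)$, the first claim follows.

Now let $\Delta q_k(d_k)>\kappa_\theta\|c_k\|^\psi$. By (15), $\Delta q_k(d_k)\le C\mu_k$, and so

$$\|c_k\|\le\|c_k\|^{1-\psi}\Delta q_k(d_k)/\kappa_\theta=o(\mu_k).$$

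Thus $\Delta q_k(d_k)=Q_k+o(\mu_k)$, and (16) gives the second claim. □

**Proof of Theorem 2.** Choose $k_1$ such that $x_k$ and $x_k+d_k$ lie in $U$ for all $k\ge k_1$. Call $k\ge k_1$ a *record* if $L(x_k)\le L(x_j)$ for $k_1\le j\le k$. The algorithm does not stop, so $x_k\ne\bar x$. By Lemma 6(i), $L(x_k)$ converges to $L(\bar x)$ strictly from above. Hence there are arbitrarily large records.

Let $k$ be a sufficiently large record. For $k_1\le j\le k$, Lemma 6 gives

$$\operatorname{red}(x_j,x_k+d_k)\ge L(x_k)-L(x_k+d_k)\ge\eta_1\|d_k\|^2\ge\gamma\theta(x_k+d_k),$$

because $\theta(x_k+d_k)=O(\|d_k\|^4)$. For filter indices $j<k_1$, (2) gives $\theta(x_k+d_k)\le\beta\tau_{k_1}\le\beta\theta_j$. Thus $d_k$ passes step 3. By Lemma 6(ii) and (iii), it also passes step 4.

For large $k$ we have $\|d_k\|_\infty\le\bar\Delta/2$ and, by (A3), $\|x_{k+1}-x_k\|_\infty\le\bar\Delta$. The subproblem is then feasible for all $\Delta\ge\bar\Delta/2$, and by Lemma 5 its solution is $d_k$ for $\Delta\in[\bar\Delta/2,\bar\Delta]$. The inner iteration therefore ends in step 6, at the latest when $\Delta$ reaches $(\bar\Delta/2,\bar\Delta]$. If it ends with $\Delta>\bar\Delta$, then $\|s_k\|_\infty\le\bar\Delta$, so $s_k$ also solves $\mathrm{QP}(x_k,\bar\Delta)$. In either case $s_k=d_k$. Then $k+1$ is again a record, and the first assertion follows by induction.

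By Remark 2, this assertion applies under (13). With full steps we have $\operatorname{dist}(x_{k+1}-\bar x,T)=O(\|x_k-\bar x\|^2)$, and projecting (12) onto $T$ gives

$$\Pi\bar H(x_{k+1}-\bar x)=-\Pi(B_k-\bar H)d_k+o(\|x_k-\bar x\|).$$

The remainder is $O(\|x_k-\bar x\|^2)$ if the second derivatives are Lipschitz. Both rates follow because $\bar H$ is positive definite on $T$. □

## 5. Global convergence

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible point $x$ if $A(x)$ has full row rank and some $u$ satisfies $A(x)u=0$ and $u_i>0$ for all active bounds. Algorithm 2 has the same possible outcomes as the methods of [6, 17].

**Theorem 3.** *Under (A1) and (A2), one of the following holds for Algorithm 2.*

(A) *The restoration in step 1 fails.*

(B) *A KT point is found after finitely many iterations.*

(C) *The iterates have a feasible accumulation point that is a KT point or violates MFCQ.*

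The proof follows the scheme of [6]. The additional difficulty is that successive f-type iterations may reduce different criteria, so that no single criterion need decrease monotonically.

**Lemma 7.** *Assume (A1) and (A2). For every $\varepsilon>0$ there is $\delta>0$ such that a solution $s$ of $\mathrm{QP}(x_k,\Delta)$ computed in step 2 passes steps 3 and 4 whenever $\Delta q_k(s)\ge\varepsilon\Delta$ and $\Delta\le\delta\tau_k^{1/4}$. Moreover, every inner iteration is finite.*

*Proof.* By Taylor's theorem, $|f(x_k+s)-q_k(s)|\le C\Delta^2$ and $\theta(x_k+s)\le C\Delta^4$. For small $\delta$ we therefore have $\theta(x_k+s)\le\beta\tau_k$. Since $\Delta\le\delta$, (9) also gives, for small $\delta$,

$$\operatorname{red}(x_k,x_k+s)\ge\Delta q_k(s)-C\Delta^2\ge\sigma\Delta q_k(s)\ge\sigma\varepsilon\Delta\ge\gamma\theta(x_k+s).$$

This proves the first claim.

If $\theta_k>0$, the subproblem is infeasible for small $\Delta$. If $\theta_k=0$, either the algorithm stops or (1) and the first claim apply for small $\Delta$. □

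**Lemma 8.** *Assume (A1) and (A2). Let $x^\circ$ be a feasible point that satisfies MFCQ and is not a KT point. Then there are $\delta_1,\delta_2>0$ and a neighborhood $U^\circ$ of $x^\circ$ such that every iteration with $x_k\in U^\circ$ and $\theta_k^{\psi/2}\le\delta_1\tau_k^{1/4}$, at which the algorithm does not stop, is f-type and satisfies $\Delta q_k(s_k)\ge\delta_2\tau_k^{1/4}$.*

*Proof.* We begin as in [6, Lem. 5]. By Farkas' lemma and MFCQ, there is $u$ with $\|u\|_\infty=1/2$, $A(x^\circ)u=0$, $g(x^\circ)^Tu<0$, and $u_i>0$ for the bounds active at $x^\circ$. For $x_k$ near $x^\circ$, the vector

$$s=\Delta u-A_k^T(A_kA_k^T)^{-1}(c_k+\Delta A_ku)$$

satisfies $c_k+A_ks=0$. Moreover, $s/\Delta\to u$ as $x_k\to x^\circ$ and $\|c_k\|/\Delta\to0$. Hence there are $\varepsilon,\delta>0$ and $U^\circ$ with the following property: if $x_k\in U^\circ$ and $\|c_k\|/\varepsilon\le\Delta\le\delta$, then $\mathrm{QP}(x_k,\Delta)$ is feasible and its predicted reduction is at least $\varepsilon\Delta$.

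Reduce $\delta$ so that $\delta\le\Delta_{\min}$ and Lemma 7 applies. Put $D=\delta\tau_k^{1/4}$ and $\delta_2=\varepsilon\delta/2$, and choose $0<\delta_1<\min\{1,\delta_2,\delta_2/\kappa_\theta\}$. The hypothesis gives $\theta_k<1$, hence $\|c_k\|\le\theta_k^{\psi/2}$. Both $\|c_k\|$ and $\kappa_\theta\theta_k^{\psi/2}$ are therefore less than $\varepsilon D/2$.

By monotonicity in $\Delta$, for all $\Delta\ge D/2$ the subproblem is feasible with predicted reduction at least $\varepsilon D/2>\kappa_\theta\theta_k^{\psi/2}$. By Lemma 7, a step is accepted at the latest when $\Delta$ reaches $(D/2,D]$. The iteration is thus f-type, and $\Delta q_k(s_k)\ge\varepsilon D/2=\delta_2\tau_k^{1/4}$. □

**Proof of Theorem 3.** If neither (A) nor (B) occurs, Lemma 7 shows that the sequence $x_k$ is infinite. By construction, each $x_k$ is acceptable to $\mathcal F_k$.

Suppose first that there are infinitely many h-type iterations. We claim that $\theta_k\to0$ along them. Otherwise a subsequence of h-type iterates converges to a point with $\theta>0$. Large indices $j<k$ in this subsequence then satisfy $\theta_k>\beta\theta_j$ and $\operatorname{red}(x_j,x_k)<\gamma\theta_k$. This contradicts the acceptability of $x_k$.

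It follows that infinitely many h-type iterations have $\theta_k<\tau_k$. A subsequence of these converges to a feasible point $x^\circ$. Since $\psi>1/2$, along this subsequence

$$\theta_k^{\psi/2}/\tau_k^{1/4}\le\theta_k^{\psi/2-1/4}\to0.$$

If $x^\circ$ satisfied MFCQ without being a KT point, Lemma 8 would make these iterations f-type for large $k$. Hence (C) holds.

Suppose now that all iterations $k\ge k_0$ are f-type, and write $\pi_k=\Delta q_k(s_k)$. Then $\pi_k>\kappa_\theta\theta_k^{\psi/2}$. Step 4, (9), and $\rho\le\sigma\kappa_\theta/4$ give

$$\sigma\pi_k\le\operatorname{red}(x_k,x_{k+1})\le f_k-f_{k+1}+\tfrac\sigma4(\pi_k+\pi_{k+1}).$$

Summation yields

$$\tfrac\sigma2\sum_{k=k_0}^{l}\pi_k\le f_{k_0}-f_{l+1}+\tfrac\sigma4\pi_{l+1}.$$

The right side is bounded by (A1) and (A2). Hence $\pi_k\to0$ and $\theta_k\to0$, while $\tau_k$ is constant for $k\ge k_0$. Accumulation points exist by (A1), and they are feasible. By Lemma 8, each of them is a KT point or violates MFCQ. □

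## 6. Conclusions

For problems with $m$ equality constraints, a filter built from continuous functions of the objective and constraint values needs exactly $m+1$ criteria besides the constraint violation to avoid the Maratos effect at all regular solutions. The multiplier estimate of [17] thus replaces $m$ filter components. Partial knowledge of the multiplier reduces the number as described in Theorem 1. Algorithm 2 attains the bound $m+1$, and its acceptance tests use neither multiplier estimates nor derivatives at trial points.

The lower bounds concern the rejection of individual full steps arbitrarily close to a solution, on problems with $2m+1$ variables. They do not assert that an entire run converges slowly, and they do not cover criteria that use derivatives or change during the run. For $\ell_1$-balls the number of criteria is determined only up to a factor of two. The numerical performance of Algorithm 2 remains to be studied.

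## References

1. A. S. Berahas, R. Bollapragada, and J. Shi, *Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees*, arXiv:2406.11144, 2024.
2. P. T. Boggs, J. W. Tolle, and P. Wang, *On the local convergence of quasi-Newton methods for constrained optimization*, SIAM J. Control Optim., 20 (1982), pp. 161–171.
3. J. F. Bonnans, *Asymptotic admissibility of the unit stepsize in exact penalty methods*, SIAM J. Control Optim., 27 (1989), pp. 631–641.
4. R. A. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989), pp. 469–478.
5. R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.
6. R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.
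7. R. Fletcher, S. Leyffer, and Ph. L. Toint, *A brief history of filter methods*, SIAG/OPT Views-and-News, 18 (2007), pp. 2–12.
8. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.
9. N. I. M. Gould, S. Leyffer, and Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim., 15 (2004), pp. 17–38.
10. N. I. M. Gould, Y. Loh, and D. P. Robinson, *A nonmonotone filter SQP method: local convergence and numerical results*, SIAM J. Optim., 25 (2015), pp. 1885–1911.
11. A. Gournay, *Widths of $\ell^p$ balls*, arXiv:0711.3081.
12. D. Kiessling, S. Leyffer, and C. Vanaret, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, 2024.
13. N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.
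14. J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.
15. A. Pinkus, *n-Widths in Approximation Theory*, Springer, Berlin, 1985.
16. C. Shen, S. Leyffer, and R. Fletcher, *A nonmonotone filter method for nonlinear optimization*, Comput. Optim. Appl., 52 (2012), pp. 583–607.
17. S. Ulbrich, *On the superlinear local convergence of a filter-SQP method*, Math. Program., 100 (2004), pp. 217–245.
18. A. Wächter and L. T. Biegler, *Line search filter methods for nonlinear programming: local convergence*, SIAM J. Optim., 16 (2005), pp. 32–48.
19. W. Xue and W. Liu, *A multidimensional filter SQP algorithm for nonlinear programming*, J. Comput. Math., 38 (2020), pp. 683–704.
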